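\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumptions}{Assumptions}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\keff}{k_{\mathrm{eff}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The Most Favorable Data for Transfer Learning in Linear Models:\\ Basis Pursuit without the Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

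\begin{document}
\maketitle

\begin{abstract}
We ask whether white Gaussian data is the best case for fine-tuning a linear model. If the pretrained weights are wrong in $k$ of $d$ coordinates, then $\ell_1$ fine-tuning (basis pursuit) on such data needs about $2k\log(d/k)$ samples. We show that a change of covariance removes the logarithm. For an explicit covariance with a power-law spectrum, the same convex program recovers almost every $k$-sparse correction exactly from $O(k)$ samples, however large $d$ is. We also find the exact price in conditioning. The best covariance with condition number $(d/k)^\gamma$ needs $(2(1-\gamma)+o(1))k\log(d/k)$ samples if $\gamma\le1$, and $\Theta(k)$ samples if $\gamma>1$. It follows that there are centrally symmetric $n$-polytopes, with arbitrarily many vertices, in which almost every set of $cn$ non-antipodal vertices spans a face. In contrast, once the covariance is fixed, Gaussian data is optimal in the sense of information: for every prior of bounded energy, no distribution of independent noisy samples is more informative, up to an $o(n)$ term.
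\end{abstract}

\section{Introduction}

Fine-tuning is used when labeled data from the target task is scarce. One starts from weights $w_0\in\R^d$ learned elsewhere and corrects them using $n\ll d$ new samples $(X,y)$. The number of samples needed depends on the optimizer and on the distribution of the features. This leads to a basic question: which distribution is the most favorable, and how few samples does it require?

For linear models the optimizer can be replaced by a convex program. Stochastic mirror descent on a potential $f$ that is minimized at the initialization $w_0$ converges to the solution of
\begin{equation}\label{eq:smd}
\min_w f(w)\quad\text{s.t.}\quad Xw=y
\end{equation}
\cite{GLSS,AH}. Ghane, Akhtiamov and Hassibi \cite{GAH} proved two facts about \eqref{eq:smd}. First, for strongly convex $f$ and a large class of distributions, it behaves as it does on Gaussian data with the same first two moments. Second, for SGD with a white pretraining error, the limiting test error is smallest exactly when the covariance is scalar. Together these facts suggest that white Gaussian data is the best case.

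We examine both halves of this suggestion. Our main interest is the case where the target weights $w_*$ differ from $w_0$ in only $k$ coordinates. The natural program is then basis pursuit,
\begin{equation}\label{eq:bp}
\min_w\|w-w_0\|_1\quad\text{s.t.}\quad Xw=Xw_* .
\end{equation}
When its solution is unique, it is the limit of \eqref{eq:smd} for the potentials $\|w-w_0\|_p^p$ as $p\downarrow1$. On white Gaussian data, \eqref{eq:bp} recovers $w_*$ above the Donoho--Tanner threshold $n\approx2k\log(d/k)$ and fails below it. We prove that correlated data can do better by an unbounded factor: $O(k)$ samples are enough. This order is optimal for any method, since $k$ samples are needed even when the support is known.

\subsection{Related Works}

The threshold for white Gaussian data was found by Donoho and Tanner \cite{Don,DT09}, and later expressed through Gaussian widths and statistical dimensions \cite{CRPW,ALMT}. It is very robust. It holds for independent entries \cite{BLM,OT} and for rows with concentrated quadratic forms \cite{ASH}, and it has been observed for many deterministic matrices \cite{MJGD}. Recent work on universality and its limits for dependent features includes \cite{LS,KS,YLTL}.

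The logarithm is unavoidable in two other problems. Every matrix for which \eqref{eq:bp} recovers \emph{all} $k$-sparse vectors has $\Omega(k\log(d/k))$ rows \cite{LN,FPRU}. The same holds for any scheme that approximates non-sparse vectors within a constant factor in $\ell_1$ \cite{DIPW}. Neither bound applies to exact recovery on a typical support, which is what the Donoho--Tanner threshold describes.

The known ways of reaching $O(k)$ samples change the decoder or restrict the signal. Prony's method is algebraic. Spatial coupling \cite{KMSSZ,DJM} uses message passing adapted to the prior. Cyclic polytopes handle nonnegative vectors \cite{DT05}, and model-based recovery \cite{BCDH} allows only $e^{O(k)}$ supports. To our knowledge, no family of matrices was known for which plain basis pursuit recovers typical signed vectors from $O(k)$ measurements as $d/k\to\infty$.

Correlated Gaussian designs are studied in \cite{Wai,CMW,Hua}, where the thresholds depend on the covariance. Van de Geer and Lederer \cite{vdGL} showed that strong correlations can improve the prediction bounds of the Lasso, which does not give exact recovery.

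The closest work in method is on super-resolution \cite{CF14,TBSR,PKP}. Those results assume that the support has a minimum separation. For $k$ random points the closest pair is so close that low-pass guarantees call for order $k^2$ measurements. We borrow from \cite{CF13} the use of a certificate with quadratic decay to absorb a Taylor remainder, and from \cite{KL} the passage from a small-ball probability to an approximation bound. In polytope theory, Barvinok, Lee and Novik \cite{BN,BLN} obtain many faces with arbitrarily many vertices by placing vertices in tight clusters. A random support avoids collisions only if there are order $k^2$ clusters, so this device alone leaves a factor $\log k$.

Finally, the mutual information of the linear model is universal over designs with independent entries \cite{KM}. Our inequality for arbitrary rows uses the one-sample increments and conditional central limit theorem of Reeves and Pfister \cite{RP,Ree}, and the side-information device of \cite{Mon}.

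\subsection{Outline of the Paper}

Section \ref{sec:form} sets up the problem and lists the contributions. Section \ref{sec:main} states the three theorems. Section \ref{sec:app} applies them to regression and to polytopes, and Section \ref{sec:con} concludes. All proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}

\subsection{Notations and definitions}

We write $\|h\|_\Sigma^2=h^T\Sigma h$, and $\cond(\Sigma)$ for the ratio of the extreme eigenvalues of $\Sigma$. The positive part of a symmetric matrix $M$ is $M_+$. The distance on the torus $\T^q=(\R/\Z)^q$ is $|t-t'|$. The letters $C$ and $c$ denote positive constants that may change from line to line and never depend on $n$, $k$ or $d$.

Our features will be the values of a smooth stationary random field on a grid.

\begin{definition}\label{def:cov}
Fix $\alpha\in(1,2)$, an integer $q>4/(\alpha-1)$, and $K_0\in[1,d^{1/q}]$. Let $L=\lceil d^{1/q}\rceil$, and let $t_1,\dots,t_d$ be distinct points of the grid $(L^{-1}\Z/\Z)^q\subset\T^q$. The power-law covariance with these parameters is
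\[
\Sigma_{ij}=\sum_{\omega\in\Z^q}\lambda(\omega)\cos\bigl(2\pi\,\omega\cdot(t_i-t_j)\bigr),\qquad \lambda(\omega)=\max(|\omega|,K_0)^{-\alpha q}.
\]
\end{definition}

One may keep in mind $\alpha=3/2$, $q=9$, $K_0=1$. The difficulty of a support depends on how crowded it is.

\begin{definition}\label{def:keff}
For $S\subset[d]$ and $j\in S$, let $\rho_j$ be the minimum of $1$ and the distance from $t_j$ to $\{t_i:i\in S,\ i\ne j\}$. The effective sparsity of $S$ is
\[
\keff(S)=\Bigl(\sum_{j\in S}\rho_j^{\,q(1-\alpha)}\Bigr)^{1/\alpha}.
\]
\end{definition}

For $k$ evenly spread points, $\keff$ is of order $k$. Because $\keff$ involves a sum over the points, a few close pairs need not change its order.

\subsection{The Setting}

We observe $y=Xw_*+z$, where $X\in\R^{n\times d}$ has independent rows with covariance $\Sigma$. The test error of $w$ is $\|w-w_*\|_\Sigma^2$. The \emph{correction} is $w_*-w_0$, and ordinary compressed sensing is the case $w_0=0$. Unless noise is mentioned, $z=0$. We say that \eqref{eq:bp} \emph{succeeds} if $w_*$ is its unique solution. This depends only on $X$ and on the support and signs of the correction. A \emph{random $k$-sparse correction} has a uniformly random support of size $k$ and independent uniform signs, independent of $X$.

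\subsection{Our Contributions}

\textbf{Basis pursuit from $O(k)$ samples.} One covariance, which does not depend on $k$, makes \eqref{eq:bp} succeed with $O(k)$ samples for almost all supports and for all signs and magnitudes. The result holds for every subgaussian distribution with that covariance.

\textbf{The exact price in conditioning.} We determine the optimal sample complexity of \eqref{eq:bp} over all Gaussian designs with a given condition number, including the leading constant in the logarithmic regime.

\textbf{One-sided universality.} With the covariance fixed, Gaussian data asymptotically maximizes the information about $w_*$. The competing rows need only be independent.

\section{Main Results}\label{sec:main}

\begin{assumptions}\label{ass}
\begin{enumerate}
\item $\Sigma$ is a power-law covariance as in Definition \ref{def:cov}.
\item $X=A\Sigma^{1/2}$, where the rows of $A$ are independent, centered and isotropic, with subgaussian norm at most $B_0$.
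\end{enumerate}
\end{assumptions}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass}, there is a constant $C=C(\alpha,q,B_0)$ for which the following hold.
\begin{enumerate}
\item (Uniform recovery) Let $m\ge K_0^q$ and $n\ge Cm$. With probability at least $1-2e^{-n/C}$, program \eqref{eq:bp} succeeds simultaneously for all corrections whose support $S$ satisfies $\keff(S)\le m$.
\item (Almost all supports) For $1\le k\le d$, the fraction of $k$-element sets $S\subset[d]$ with $\keff(S)>Ck$ is at most $Ck^{\alpha-2}$.
\item (Spectrum) $\Sigma\succ0$ and $\cond(\Sigma)\le C(d/K_0^q)^\alpha$. If $K_0=1$ and $d=L^q$, then the $j$-th largest eigenvalue of $\Sigma$ is within a factor $C$ of $d\,j^{-\alpha}$.
\end{enumerate}
\end{theorem}

In particular, take Gaussian rows with $\alpha=3/2$, $q=9$ and $K_0=1$. There is then an absolute constant $C$ such that, \emph{for all $k\le d$ and $n\ge Ck$, basis pursuit recovers a random $k$-sparse correction with probability at least $1-Ck^{-1/2}$}.

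The next theorem says how much correlation is needed for any given saving.

\begin{theorem}\label{thm:trade}
Let $k\to\infty$ and $\Lambda=d/k\to\infty$, and fix $\gamma\ge0$ and $\epsilon>0$. Let the rows of $X$ be $\N(0,\Sigma)$, and let the correction be random and $k$-sparse.
\begin{enumerate}
\item Let $\gamma<1$ and $n\le(2(1-\gamma)-\epsilon)k\log\Lambda$. For every sequence of covariances with $\cond(\Sigma)\le\Lambda^\gamma$, the probability of success tends to $0$. The same is true under the weaker conditions $\Sigma\succeq I$ and $\tr(\Sigma-\Lambda^\gamma I)_+=o(d)$.
\item Let $\gamma\le1$. There are covariances with $\cond(\Sigma)\le\Lambda^\gamma$ for which the probability of success tends to $1$ whenever $n\ge(2(1-\gamma)+\epsilon)k\log\Lambda$.
\item Let $\gamma>1$. There are covariances with $\cond(\Sigma)\le\Lambda^\gamma$ for which the probability of success tends to $1$ whenever $n\ge C_\gamma k$.
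\end{enumerate}
\end{theorem}

We now fix the covariance and vary the distribution. What the learner knows from pretraining is described by an arbitrary prior on $w_*$.

\begin{theorem}\label{thm:info}
Let $\Sigma\succ0$, and let $w_*$ be random with $\|w_*-w_0\|_\Sigma^2\le e_a$ almost surely. Suppose that $w_*$, the rows $x_1,\dots,x_n$ and the noise $z\sim\N(0,\sigma^2I)$, $\sigma>0$, are independent, and that $\E x_ix_i^T\preceq\Sigma$. Let $G$ have independent $\N(0,\Sigma)$ rows, independent of $w_*$ and $z$. Then
\[
I(w_*;\,X,Xw_*+z)\le I(w_*;\,G,Gw_*+z)+Cn^{1-c},
\]
where $C$ and $c$ depend only on $e_a/\sigma^2$.
\end{theorem}

\begin{remark}
If the columns of $X$ are permuted uniformly at random, Theorem \ref{thm:main} gives a random matrix with $O(k)$ rows that recovers each fixed $k$-sparse vector with probability $1-O(k^{-1/2})$. No randomness in the signal is then needed.
\end{remark}

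\begin{remark}
The two conditions in Definition \ref{def:cov} pull in opposite directions. The condition $q(\alpha-1)>4$ makes the field twice differentiable. A dual certificate can then peak at a prescribed point at bounded cost, however fine the grid is. The condition $\alpha<2$ keeps the field rough enough that separating close pairs of opposite signs has a finite average cost. Both can hold only if $q\ge5$.
\end{remark}

\begin{remark}
The analogue of Theorem \ref{thm:info} for the success of \eqref{eq:bp} is false. Scale a power-law covariance so that $\Sigma\preceq I$. Draw each row from $\N(0,\Sigma)$ with probability $1-n^{-2}$, and from $\N(0,n^2I-(n^2-1)\Sigma)$ otherwise. This distribution is isotropic. With probability at least $1-1/n$ all rows are of the first kind, so $O(k)$ samples suffice.
\end{remark}

\section{Applications}\label{sec:app}

\subsection{Regression}

Neighboring features are almost collinear when $d/k$ is large, so the weights themselves are sensitive to noise. The test error is stable.

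\begin{corollary}\label{cor:noise}
In the setting of part 1 of Theorem \ref{thm:main}, let $z$ be independent of $X$ and let the support of the correction satisfy $\keff(S)\le m$. Let $\hat w$ minimize $\|y-Xw\|_2$ subject to $\|w-w_0\|_1\le\|w_*-w_0\|_1$. With probability at least $1-2e^{-n/C}-2e^{-m}$,
\[
\|\hat w-w_*\|_\Sigma^2\le C\,\frac{\|z\|_2^2}{n}\cdot\frac mn .
\]
\end{corollary}

For a typical support and noise of variance $\sigma^2$ this is $O(\sigma^2k/n)$, the rate of least squares on the true support.

Features are often modeled as having a power-law spectrum. For such data the logarithm can disappear as soon as the exponent exceeds one.

\begin{corollary}\label{cor:power}
Let $k\to\infty$ and $d/k\to\infty$. Consider Gaussian rows whose covariance has $j$-th eigenvalue within a constant factor of $j^{-\alpha}$, and a random $k$-sparse correction.
\begin{enumerate}
\item If $0<\alpha<1$ and $n\le(2-\epsilon)k\log(d/k)$ for a fixed $\epsilon>0$, then \eqref{eq:bp} fails with probability tending to $1$, whatever the eigenvectors are.
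\item If $1<\alpha<2$ and $d=L^q$ with a fixed $q>4/(\alpha-1)$, then for one such covariance \eqref{eq:bp} succeeds with probability tending to $1$ whenever $n\ge Ck$.
\end{enumerate}
\end{corollary}

\begin{remark}
The gain is already present in the proportional regime with a bounded condition number. Let $k/d\to\varrho\in(0,1)$, and take $K_0=k^{1/q}$ in Theorem \ref{thm:main}. Then $\cond(\Sigma)=O(\varrho^{-\alpha})$, and $n=C\varrho d$ samples suffice. The Donoho--Tanner curve requires $(2+o(1))\varrho\log(1/\varrho)\,d$ samples as $\varrho\to0$. It is therefore beaten for every small enough $\varrho$.
\end{remark}

\subsection{Centrally symmetric polytopes}

A centrally symmetric polytope with $2d$ vertices has at most $2^k\binom dk$ faces that are $(k-1)$-simplices. In dimension $n$, equality forces $k=O(n/(1+\log(d/n)))$ \cite{LN}. For random projections of the cross-polytope, even approximate equality stops at $k\approx n/(2\log(d/n))$ \cite{Don,DT09}. In general, approximate equality can persist up to a constant fraction of the dimension.

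\begin{corollary}\label{cor:poly}
There are absolute constants $c,C$ with the following property. For all $d\ge n\ge C$ there is a centrally symmetric $n$-dimensional polytope with exactly $2d$ vertices that has at least
\[
\bigl(1-Cn^{-1/2}\bigr)\,2^k\binom dk
\]
faces that are $(k-1)$-simplices, simultaneously for all $1\le k\le cn$.
\end{corollary}

\section{Conclusion and future work}\label{sec:con}

For a fixed covariance, Gaussian data is asymptotically the most informative. For sparse fine-tuning, however, white covariance is far from the best, and a condition number slightly above $d/k$ removes the logarithm from basis pursuit. The constant in our $O(k)$ bound is not optimized, and we do not know its best value. We also leave open whether an explicit deterministic matrix achieves $O(k)$, and what happens for the spectral exponents $\alpha=1$ and $\alpha\ge2$.

\appendix

\section{Useful Results}

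We use three published results.

\medskip\noindent\textbf{(R1) Subgaussian deviations} \cite[Sections 8.6 and 9.1]{Ver}. Let $A$ be as in Assumptions \ref{ass}. Let $V$ be a symmetric subset of the unit sphere, and let $W=\E\sup_{v\in V}\ip{\xi}{v}$ with $\xi\sim\N(0,I)$. For $u\ge0$ and a fixed $z\in\R^n$, each of the inequalities
\[
\sup_{v\in V}\bigl|\|Av\|_2-\sqrt n\bigr|\le C(W+u),\qquad \sup_{v\in V}\ip z{Av}\le C\|z\|_2(W+u)
\]
holds with probability at least $1-2e^{-u^2}$, where $C=C(B_0)$.

\medskip\noindent\textbf{(R2) Gaussian correlation inequality} \cite{Roy}. Under a centered Gaussian measure on $\R^N$, the probability of a finite intersection of closed symmetric convex sets is at least the product of their probabilities.

\medskip\noindent\textbf{(R3) Kinematic bound} \cite[Theorem 7.1]{ALMT}. Let $\mathcal D\subset\R^d$ be a closed convex cone, let $\Sigma\succ0$ and $g\sim\N(0,\Sigma)$, and let
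\[
\delta=\E\bigl(\sup\{\ip gh:h\in\mathcal D,\ \|h\|_\Sigma\le1\}\bigr)^2
\]
be the statistical dimension of $\Sigma^{1/2}\mathcal D$. Let $X$ have $n$ independent $\N(0,\Sigma)$ rows, and put $u=|n-\delta|$. With probability at least $1-4\exp(-u^2/(8(\delta+u)))$, the intersection $\ker X\cap\mathcal D$ is trivial if $n>\delta$ and nontrivial if $n<\delta$.

\section{Proof of Theorem \ref{thm:main}}

\subsection{Proof of part 3}

On the full grid, $\Sigma$ is diagonalized by the discrete Fourier basis. Its eigenvalues are $L^q\sum_{\omega'\in\Z^q}\lambda(\omega+L\omega')$ for $\omega\in\Z^q\cap(-L/2,L/2]^q$. Since $\alpha>1$, the terms with $\omega'\ne0$ sum to at most $CL^{-\alpha q}$. Since $K_0\le L$, this is at most $C\lambda(\omega)$. Each eigenvalue therefore lies between $L^q\lambda(\omega)$ and $CL^q\lambda(\omega)$.

Hence $\Sigma\succ0$ and $\cond(\Sigma)\le C(L/K_0)^{\alpha q}\le C(d/K_0^q)^\alpha$. Both facts pass to principal submatrices. The last claim holds because the $j$-th smallest value of $\max(|\omega|,1)$ is of order $j^{1/q}$.

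\subsection{Proof of part 1}

Define
\[
T_m=\bigl\{h\in\R^d:\ \|h\|_\Sigma=1,\ \|h_{S^c}\|_1\le\|h_S\|_1\text{ for some $S$ with }\keff(S)\le m\bigr\}.
\]
This set is compact and symmetric, and we may assume that it is nonempty.

\begin{proposition}\label{prop:width}
If $m\ge K_0^q$ and $g\sim\N(0,\Sigma)$, then $\E\sup_{h\in T_m}\ip gh\le C\sqrt m$.
\end{proposition}

Assume this for the moment. Apply (R1) to $V=\Sigma^{1/2}T_m$, with $u$ a small multiple of $\sqrt n$. If $n\ge Cm$, then with probability at least $1-2e^{-n/C}$,
\begin{equation}\label{eq:re}
\|Xh\|_2\ge\sqrt n/2\qquad\text{for all }h\in T_m.
\end{equation}
Now suppose that the correction has support $S$ with $\keff(S)\le m$, that $h\ne0$, and that $\|w_*+h-w_0\|_1\le\|w_*-w_0\|_1$. The triangle inequality gives $\|h_{S^c}\|_1\le\|h_S\|_1$, so $h/\|h\|_\Sigma\in T_m$. By \eqref{eq:re}, $Xh\ne0$. This proves part 1.

It remains to prove the proposition. For a function $u$ on $\T^q$ with Fourier coefficients $\hat u$, put
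\[
\ip uh=\sum_iu(t_i)h_i,\qquad \|u\|_H^2=\sum_{\omega}\frac{|\hat u(\omega)|^2}{\lambda(\omega)} .
\]
We have $\|h\|_\Sigma^2=\sum_\omega\lambda(\omega)|\sum_jh_je^{2\pi i\omega\cdot t_j}|^2$. So for smooth $u$, Cauchy--Schwarz gives
\begin{equation}\label{eq:dual}
|\ip uh|\le\|u\|_H\|h\|_\Sigma .
\end{equation}
Put $\nu=\alpha q/2$.

\begin{lemma}\label{lem:bump}
Consider disjoint balls in $\T^q$ with centers $t_j$ and radii $b_j\le1/(3K_0)$. Let $U_j$ be smooth functions supported in the open unit ball of $\R^q$, whose derivatives of orders $0,\dots,\lceil\nu\rceil$ are bounded by $1$. Let $u_j(t)=U_j((t-t_j)/b_j)$. Then $\|\sum_ju_j\|_H^2\le C\sum_jb_j^{\,q(1-\alpha)}$.
\end{lemma}

\begin{proof}
Since $b_jK_0\le1$, we have $1/\lambda(\omega)\le b_j^{-2\nu}(1+|b_j\omega|^{2\lceil\nu\rceil})$. Parseval's identity then gives $\|u_j\|_H^2\le Cb_j^{q-2\nu}=Cb_j^{q(1-\alpha)}$. It remains to show that $\|\sum_ju_j\|_H^2\le C\sum_j\|u_j\|_H^2$.

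The quantity $\|u\|_H^2$ is comparable to $K_0^{2\nu}\|u\|_{L^2}^2+\sum_\omega|\omega|^{2\nu}|\hat u(\omega)|^2$. The first term is additive over disjoint supports. If $\nu$ is an integer, the second is comparable to $\sum_{|\beta|=\nu}\|\partial^\beta u\|_{L^2}^2$, which is additive as well. Otherwise, by Parseval's identity, it is comparable to
\[
\sum_{|\beta|=\lfloor\nu\rfloor}\int_{\R^q}\int_{\T^q}\frac{|\partial^\beta u(t+x)-\partial^\beta u(t)|^2}{|x|^{q+2(\nu-\lfloor\nu\rfloor)}}\,dt\,dx .
\]
For each $(t,x)$, at most two of the $u_j$ contribute to the numerator. The value of this expression at $\sum_ju_j$ is therefore at most twice the sum of its values at the $u_j$.
\end{proof}

Let $K=\lceil m^{1/q}\rceil$, so that $K\ge K_0$ and $m\le K^q\le2^qm$. For $Q\subset\T^q$ define the rescaled $C^2$ norm
\[
N_Q(r)=\max_{|\beta|\le2}K^{-|\beta|}\sup_Q|\partial^\beta r|,\qquad N=N_{\T^q}.
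\]
The next lemma is deterministic. Its bound does not depend on the number of grid points.

\begin{lemma}\label{lem:det}
For all $r\in C^2(\T^q)$ and $h\in T_m$, we have $|\ip rh|\le Cm^{\alpha/2}N(r)$.
\end{lemma}

\begin{proof}
We may assume $N(r)\le1$. Let $S$ be a set witnessing $h\in T_m$. The open balls of radii $\rho_j/2$ around the $t_j$, $j\in S$, are disjoint, so $\sum_j\rho_j^q\le C$. By H\"older's inequality,
\[
|S|\le\keff(S)\Bigl(\sum_{j\in S}\rho_j^q\Bigr)^{(\alpha-1)/\alpha}\le Cm.
\]
Put $b_j=\min(\rho_j,1/K)/3$. The balls of radii $b_j$ are disjoint, and
\begin{equation}\label{eq:energy}
\sum_{j\in S}b_j^{\,q(1-\alpha)}\le C\bigl(|S|K^{q(\alpha-1)}+\keff(S)^\alpha\bigr)\le Cm^\alpha.
\end{equation}

Fix a smooth $\psi:\R^q\to[0,1]$ that is supported in the open unit ball and equals $1$ for $|x|\le1/2$. With $x_j=(t-t_j)/b_j$, define
\begin{align*}
f(t)&=\sum_{j\in S}\sign(h_j)\,(1-|x_j|^2)\,\psi(x_j),\\
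p(t)&=\sum_{j\in S}\bigl(r(t_j)+b_j\nabla r(t_j)\cdot x_j\bigr)\psi(x_j),\\
D(t)&=\min\Bigl(1,\ \min_{j\in S}|x_j|^2\Bigr).
\end{align*}
The function $D$ equals $|x_j|^2$ on the $j$-th ball and $1$ outside the balls. Hence $|f|\le1-D$.

We also have $|r-p|\le CD$. Indeed, where $|x_j|\le1/2$, Taylor's theorem gives $|r-p|\le CK^2b_j^2|x_j|^2\le CD$. Everywhere else $D\ge1/4$ and $|r|+|p|\le C$.

The cone condition $\|h_{S^c}\|_1\le\|h_S\|_1$ and the vanishing of $D$ on $S$ give
\[
\ip fh\ge\|h_S\|_1-\sum_{i\notin S}(1-D(t_i))|h_i|\ge\sum_{i}D(t_i)|h_i|.
\]
Therefore, by \eqref{eq:dual},
\[
|\ip rh|\le|\ip ph|+C\sum_iD(t_i)|h_i|\le|\ip ph|+C\ip fh\le\|p\|_H+C\|f\|_H.
\]
Since $|r(t_j)|\le1$ and $b_j|\nabla r(t_j)|\le C$, Lemma \ref{lem:bump} and \eqref{eq:energy} bound both norms by $Cm^{\alpha/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:width}]
The vector $g$ consists of the values at $t_1,\dots,t_d$ of the field
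\[
g_\xi(t)=\sum_\omega\sqrt{\lambda(\omega)}\,\bigl(\xi_{\omega,1}\cos(2\pi\omega\cdot t)+\xi_{\omega,2}\sin(2\pi\omega\cdot t)\bigr),
\]
whose coefficients are independent standard Gaussians. Since $T_m$ is bounded, it suffices to prove the bound for the series truncated at $|\omega|\le K'$, uniformly in $K'$. Thus $\xi$ may be taken finite-dimensional. For every coefficient vector $\xi$, Cauchy--Schwarz gives
\begin{equation}\label{eq:coef}
|\ip{g_\xi}h|\le\|\xi\|_2\|h\|_\Sigma .
\end{equation}
There are at most $Cm$ frequencies with $|\omega|\le K$. By \eqref{eq:coef} they contribute at most $C\sqrt m$ to the expected supremum. From now on, $g_\xi$ contains only frequencies with $|\omega|>K$.

\emph{Step 1: one cell.} Divide $\T^q$ into $K^q$ cubes of side $1/K$, and let $Q$ be one of them. Put $\theta=(\alpha-1)q/2$, so that $\theta>2$. We claim that
\begin{equation}\label{eq:cell}
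\E N_Q(g_\xi)\le C_1K^{-\theta}.
\end{equation}
For $l\ge0$, let $g_l$ be the part of $g_\xi$ with $2^lK<|\omega|\le2^{l+1}K$. For $|\beta|\le3$, the variable $\partial^\beta g_l(t)$ is centered Gaussian with standard deviation at most $C(2^lK)^{|\beta|-\theta}$. Fix $p>q$ such that $q/p<\theta-2$. On a cube $Q'$ of side $\ell$, Morrey's inequality gives
\[
\sup_{Q'}|v|^p\le C\ell^{-q}\int_{Q'}\bigl(|v|^p+\ell^p|\nabla v|^p\bigr).
\]
Apply this to $v=\partial^\beta g_l$, $|\beta|\le2$, on each of the $2^{lq}$ subcubes of $Q$ of side $\ell=2^{-l}/K$, and sum. This yields
\[
\E\sup_Q|\partial^\beta g_l|\le C2^{lq/p}(2^lK)^{|\beta|-\theta}.
\]
Hence $\E N_Q(g_l)\le CK^{-\theta}2^{l(q/p+2-\theta)}$. Summing over $l$ proves \eqref{eq:cell}.

\emph{Step 2: all cells.} Let $\mathcal B=\{\xi:N(g_\xi)\le2C_1K^{-\theta}\}$. This is an intersection of $K^q$ closed symmetric convex sets, one for each cell. Each has probability at least $1/2$ by \eqref{eq:cell}. By (R2), $\PP(\mathcal B)\ge2^{-K^q}$.

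The function $\Delta(\xi)=\operatorname{dist}(\xi,\mathcal B)$ is $1$-Lipschitz. Gaussian concentration gives $\PP(\Delta=0)\le\exp(-(\E\Delta)^2/2)$, and so
\[
\E\Delta\le\sqrt{2K^q\log2}\le C\sqrt m.
\]

\emph{Step 3: conclusion.} Let $\xi'$ be the point of $\mathcal B$ nearest to $\xi$. For all $h\in T_m$, inequality \eqref{eq:coef} and Lemma \ref{lem:det} give
\[
\ip{g_\xi}h=\ip{g_{\xi-\xi'}}h+\ip{g_{\xi'}}h\le\Delta(\xi)+Cm^{\alpha/2}K^{-\theta}\le\Delta(\xi)+C\sqrt m .
\]
The last step uses $K^{-\theta}\le m^{-(\alpha-1)/2}$. Taking expectations finishes the proof.
\end{proof}

\subsection{Proof of part 2}

For $i\ne j$, put $v_{ij}=k|t_i-t_j|^q$ and $W_{ij}=v_{ij}^{1-\alpha}\mathbf 1\{v_{ij}\le1\}$. Let $|S|=k$. Treating separately the points with $k\rho_j^q\ge1$ and those with $k\rho_j^q<1$, we get
\begin{equation}\label{eq:pairs}
\keff(S)^\alpha\le k^{\alpha-1}\Bigl(k+\sum_{i\ne j\in S}W_{ij}\Bigr).
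\end{equation}
At most $C(L\rho)^q$ other grid points lie within distance $\rho$ of $t_i$; for $\rho<1/L$ there are none. So $\#\{j\ne i:v_{ij}\le x\}\le Cxd/k$ for all $x>0$. Since $\alpha<2$, a dyadic summation gives
\begin{equation}\label{eq:rows}
\sum_{j\ne i}W_{ij}\mathbf 1\{v_{ij}\le x\}\le Cx^{2-\alpha}\,d/k,\qquad 0<x\le1.
\end{equation}

Let $S$ be uniformly random. It contains $l$ given indices with probability at most $(k/d)^l$. Write the sum in \eqref{eq:pairs} as $Y_1+Y_2$, where $Y_1$ contains the pairs with $v_{ij}\le1/k$. By \eqref{eq:rows}, $\E Y_1\le Ck^{\alpha-1}$ and $\E Y_2\le Ck$.

The terms of $Y_2$ are at most $k^{\alpha-1}$. For disjoint pairs, the events $\{i,j\}\subset S$ and $\{i',j'\}\subset S$ are negatively correlated. Keeping only equal pairs and pairs with one common index, we obtain
\[
\Var Y_2\le C\Bigl(\frac kd\Bigr)^2k^{\alpha-1}\sum_{i\ne j}W_{ij}+C\Bigl(\frac kd\Bigr)^3\sum_i\Bigl(\sum_{j\ne i}W_{ij}\Bigr)^2\le Ck^\alpha.
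\]
By the inequalities of Markov and Chebyshev, $Y_1\le k$ and $Y_2\le\E Y_2+k$ except with probability $Ck^{\alpha-2}$. When both bounds hold, \eqref{eq:pairs} gives $\keff(S)\le Ck$. \qed

\section{Proof of Theorem \ref{thm:trade}}

For a correction with support $S$ and signs $s$, program \eqref{eq:bp} succeeds if and only if $\ker X$ meets the descent cone
\[
\mathcal D=\{h:\ F(h)\le0\},\qquad F(h)=\ip s{h_S}+\|h_{S^c}\|_1,
\]
only at $0$. Let $\delta(S,s)$ be the quantity in (R3) for this cone. By (R3), parts 1 and 2 follow from bounds on $\delta(S,s)$ that hold with probability tending to $1$ over $(S,s)$. Below, $\epsilon'>0$ is a small constant chosen in terms of $\epsilon$.

\subsection{Proof of part 1}

Put $\chi=\Lambda^\gamma$. Rescaling $\Sigma$ does not affect success, so it suffices to assume $\Sigma\succeq I$ and $\tr(\Sigma-\chi I)_+=o(d)$. Let $\Sigma''=(\Sigma-\chi I)_+$ and $\Sigma'=\Sigma-\Sigma''$, so that $I\preceq\Sigma'\preceq\chi I$. Write $g=g'+g''$, with independent Gaussian vectors of covariances $\Sigma'$ and $\Sigma''$.

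Put $a_j=(\Sigma'_{jj})^{-1/2}\le1$ and $\bar g_j=a_jg'_j$. The covariance $\Gamma$ of $\bar g$ has unit diagonal and $\Gamma\preceq\chi I$. By the Schur product theorem, every entrywise power of order $l\ge1$ satisfies $\Gamma^{\circ l}\preceq\chi I$. Expanding a bounded function $\phi$ in Hermite polynomials therefore gives
\begin{equation}\label{eq:herm}
\Cov\bigl((\phi(\bar g_j))_{j\le d}\bigr)\preceq\chi\,\Var(\phi(\bar g_1))\,I.
\end{equation}

Let $R=\chi\log\Lambda$ and $p=R/\Lambda$, which tends to $0$. Define $\tau$ by $\PP(|\bar g_1|>\tau)=p$. Then
\[
\tau^2=(2(1-\gamma)+o(1))\log\Lambda,\qquad \frac{dp}R=k,\qquad \frac{\chi dp}{R^2}=\frac k{\log\Lambda}.
\]
Let $J$ be $[d]$ with the $\lceil\epsilon'd\rceil$ indices of largest $a_j$ removed, and let $\bar a=\max_{j\in J}a_j$. Put $E=\{j\in J:|\bar g_j|>\tau\}$ and
\[
h=h^+-h^-,\qquad h^+=\frac1R\sum_{j\in E}\sign(\bar g_j)a_je_j,\qquad h^-=\sum_{j\in S}s_ja_je_j .
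\]
In the next three paragraphs, probabilities refer to $(S,s,g)$ jointly.

\emph{The vector $h$ lies in the cone.} The norm $\|h^+\|_1$ has mean $(k/d)\sum_{j\in J}a_j$. By \eqref{eq:herm} its variance is at most $k\bar a^2$. On the other hand, $\|h^-\|_1\ge\sum_{j\in S}\min(a_j,\bar a)$. This last sum has mean at least $(k/d)\sum_{j\in J}a_j+\epsilon'k\bar a$ and variance at most $k\bar a^2$. Since $k\to\infty$, with probability tending to $1$ we have $F(h)\le\|h^+\|_1-\|h^-\|_1\le0$.

\emph{Its norm.} The vector $h^+$ is centered, so \eqref{eq:herm} gives
\[
\E\|h^+\|_\Sigma^2\le\frac{\chi p}{R^2}\sum_ja_j^2\Sigma_{jj}\le\frac{\chi p}{R^2}(d+\tr\Sigma'')=o(k).
\]
The variable $\|h^-\|_{\Sigma'}^2=\sum_{i,j\in S}s_is_j\Gamma_{ij}$ has mean $k$. Its variance is at most $2(k/d)^2\tr\Gamma^2\le2k\chi/\Lambda\le2k$. Also $\E\|h^-\|_{\Sigma''}^2\le(k/d)\tr\Sigma''=o(k)$. Thus $\|h\|_\Sigma^2/k\to1$ in probability.

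\emph{Its correlation with $g$.} We have $\ip{g'}{h^+}\ge\tau|E|/R$. The variable $|E|/R$ has mean $k|J|/d$ and, by \eqref{eq:herm}, variance at most $k$. The term $\ip{g'}{h^-}$ has second moment $k$. Given $h$, the term $\ip{g''}h$ is centered Gaussian with variance at most $\|h\|_\Sigma^2$. So $\ip gh\ge(1-\epsilon'-o_{\PP}(1))k\tau$.

It follows that, with probability tending to $1$, the supremum in (R3) is at least $(1-2\epsilon')\sqrt k\,\tau$. By Markov's inequality, the conditional probability of this event given $(S,s)$ tends to $1$ in probability. Hence
\[
\delta(S,s)\ge(1-3\epsilon')^2\cdot2(1-\gamma)k\log\Lambda
\]
with probability tending to $1$. Taking $\epsilon'$ small proves part 1.

\subsection{Proof of part 2}

We use the standard certificate bound of \cite{CRPW,ALMT}. Suppose that $\Sigma=\Phi\Phi^T$ and $g=\Phi\zeta$ with $\zeta$ standard Gaussian. Suppose that we can choose $\zeta'$, depending on $\zeta$, so that $f=\Phi\zeta'$ satisfies
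\begin{equation}\label{eq:cert}
f_j=\tau s_j\quad(j\in S),\qquad |f_i|\le\tau\quad(i\notin S).
\end{equation}
For $h\in\mathcal D$ we then have $\ip fh\le0$, and so $\ip gh\le\|\zeta-\zeta'\|_2\|h\|_\Sigma$. Hence $\delta(S,s)\le\E\|\zeta-\zeta'\|_2^2$. We call this expectation the cost.

Clipping a standard Gaussian variable at $\pm\sqrt{2\log\Lambda}$ costs at most $1/\Lambda$. For $\gamma=0$, take $\Sigma=I$ and $\tau=\sqrt{2\log\Lambda}$, and clip the coordinates outside $S$. The total cost is at most $2k\log\Lambda+2k$, as required.

Now let $0<\gamma\le1$. Choose $\beta>0$ and an integer $q\ge1$ with $\beta\ge\gamma-\epsilon'$ and $\beta(1+5/q)<\gamma$. Put
\[
M=\lceil\Lambda^\beta\rceil,\qquad\eta=M^{-5/q},\qquad\tau=1+\sqrt{2(1+\epsilon')\log(\Lambda/M)}.
\]
A grid in a small spherical cap gives $M$ unit vectors in $\R^{q+1}$ whose pairwise inner products are at most $1-c_qM^{-2/q}$ in absolute value.

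Split $[d]$ into $\lceil d/M\rceil$ blocks of size at most $M$. Within each block, assign distinct vectors $v_i$ from this family to the indices $i$. For $i$ in block $b$, put
\[
g_i=\ip{v_i}{\xi_b}+\sqrt\eta\,\zeta_i,
\]
where all $\xi_b\in\R^{q+1}$ and $\zeta_i\in\R$ are independent and standard Gaussian. The covariance of $g$ satisfies $\eta I\preceq\Sigma\preceq(M+\eta)I$. So $\cond(\Sigma)\le1+M^{1+5/q}\le\Lambda^\gamma$ for large $\Lambda$.

We now modify $(\xi,\zeta)$ to obtain \eqref{eq:cert}. For $i\notin S$, clip $\zeta_i$ at $\pm\sqrt{2\log\Lambda}$, at total cost at most $k$. For large $\Lambda$ the clipped values satisfy $\sqrt\eta\,|\zeta_i'|\le c_qM^{-2/q}\le1$. There are three kinds of blocks.
\begin{itemize}
\item If block $b$ does not meet $S$, project $\xi_b$ onto the ball of radius $\tau-1$. The cost is $\E(\|\xi_b\|_2-\tau+1)_+^2\le Ce^{-(\tau-1)^2/(2+2\epsilon')}=CM/\Lambda$. These blocks cost $O(k)$ in total.
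\item If it contains exactly one $j\in S$, take $\xi_b'=\tau s_jv_j$ and $\zeta_j'=0$. The other indices of the block satisfy $|f_i|\le\tau(1-c_qM^{-2/q})+c_qM^{-2/q}\le\tau$. The cost is $\tau^2+q+2$.
\item If it contains several elements of $S$, take $\xi_b'=0$, and $\zeta_j'=\tau s_j/\sqrt\eta$ for each of them. The cost is at most $\tau^2/\eta+q+2$ per element.
\end{itemize}
In each case \eqref{eq:cert} holds on the block. The expected number of elements of $S$ in blocks of the third kind is at most $kM/\Lambda$. Since $\beta(1+5/q)<1$, we have $\tau^2M/(\eta\Lambda)\to0$. By Markov's inequality, with probability tending to $1$,
\[
\delta(S,s)\le k\tau^2+O(k)=\bigl(2(1+\epsilon')(1-\beta)+o(1)\bigr)k\log\Lambda .
\]
Taking $\epsilon'$ small proves part 2.

\subsection{Proof of part 3}

Apply Theorem \ref{thm:main} with $1<\alpha<\min(\gamma,2)$, $K_0=k^{1/q}$ and $m=Ck$. Its part 3 gives $\cond(\Sigma)\le C\Lambda^\alpha\le\Lambda^\gamma$ for large $\Lambda$, and its parts 1 and 2 give recovery. \qed

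\section{Proof of Theorem \ref{thm:info}}

After a shift and a linear change of variables, we may take $w_0=0$, $\Sigma=I$ and $\sigma=1$. Write $w=w_*$. Then $\|w\|_2\le B$, where $B^2$ is the original ratio $e_a/\sigma^2$. All constants below depend only on $B$.

Let $\ell_0=\lceil\sqrt n\rceil$. We give the learner side information $U$, which consists of three items: the value of $\|w\|_2^2$ rounded down to a multiple of $B^2/\ell_0$; an independent index $\ell$, uniform on $\{0,\dots,\ell_0-1\}$; and $\ell$ further noisy samples with standard Gaussian rows. Then $I(w;U)\le C\ell_0$. Given $w$, the variable $U$ is independent of the data. So adding $U$ raises the mutual information of either data set by an amount between $0$ and $C\ell_0$.

With $U$ present, we replace the rows by Gaussian rows one at a time. Fix one step. Let $\mathcal O$ consist of $U$ and the other $n-1$ samples. Let $\mu$ and $R$ be the conditional mean and covariance of $w$ given $\mathcal O$, and put $u=w-\mu$ and $v=\tr R\le B^2$. By the chain rule, it suffices to show that replacing the remaining row $x$ by a Gaussian row $g$ lowers the conditional information of that sample given $\mathcal O$ by at most $C\ell_0^{-c}$. We write $z$ for the noise in a single sample.

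\emph{Step 1: an arbitrary row.} The Gaussian law maximizes entropy for a given variance. Together with Jensen's inequality, this gives
\begin{equation}\label{eq:arb}
I(w;x^Tw+z\mid x,\mathcal O)\le\tfrac12\E\log(1+x^TRx)\le\tfrac12\E\log(1+v).
\end{equation}

\emph{Step 2: $R$ is small in Frobenius norm.} Given one more Gaussian sample, estimate $u$ by $\kappa Rg(g^Tu+z)$, where $\kappa=1/(1+3B^2)$. Conditionally on $\mathcal O$, the mean squared error is
\[
v-2\kappa\tr R^2+\kappa^2\bigl((1+v)\tr R^2+2\tr R^3\bigr)\le v-\kappa\|R\|_F^2.
\]
Hence $\E[v\mid\ell]$ drops by at least $\kappa\E[\|R\|_F^2\mid\ell]$ when $\ell$ increases by one. Summing over $\ell$ gives $\E\|R\|_F^2\le C/\ell_0$.

Let $u'$ be a conditionally independent copy of $u$. Then $\E(u^Tu')^2=\E\|R\|_F^2$. Moreover, $\|u\|_2^2=\|w\|_2^2-2\mu^Tw+\|\mu\|_2^2$ has conditional mean $v$ and conditional standard deviation at most $B^2/\ell_0+2B\|R\|_F^{1/2}$. Therefore
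\begin{equation}\label{eq:shell}
\E|u^Tu'|+\E\bigl|\|u\|_2^2-v\bigr|\le C\ell_0^{-1/4}.
\end{equation}

\emph{Step 3: a Gaussian row.} Let $p$ be the density of $g^Tu+z$ given $(g,\mathcal O)$, and let $\varphi$ be the $\N(0,1+v)$ density. Since $\E[(g^Tu+z)^2\mid\mathcal O]=1+v$,
\begin{equation}\label{eq:gau}
I(w;g^Tw+z\mid g,\mathcal O)=\tfrac12\E\log(1+v)-\E\int p\log\frac p\varphi .
\end{equation}
By Plancherel's identity and \eqref{eq:shell},
\[
\E\int(p-\varphi)^2=\frac1{2\pi}\int e^{-t^2}\,\E\Bigl[e^{-t^2\|u-u'\|_2^2/2}-2e^{-t^2(\|u\|_2^2+v)/2}+e^{-t^2v}\Bigr]dt\le C\ell_0^{-1/4}.
\]

We split the last integral in \eqref{eq:gau} at $|y|=T$. For $|y|\le T$, we use
\[
p\log\frac p\varphi\le\frac{(p-\varphi)^2}\varphi+p-\varphi,\qquad \frac1\varphi\le Ce^{T^2/2},\qquad\int_{|y|\le T}(p-\varphi)\le\int_{|y|>T}\varphi.
\]
For $|y|>T$, the bound $p\le1$ gives $p\log(p/\varphi)\le C(1+y^2)p$. The average $\E p$ is a mixture of centered Gaussian densities with variances at most $1+4B^2$. Hence
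\[
\E\int p\log\frac p\varphi\le Ce^{T^2/2}\ell_0^{-1/4}+Ce^{-cT^2}.
\]
With $T^2=\frac14\log\ell_0$, this is at most $C\ell_0^{-c}$.

Comparing \eqref{eq:arb} with \eqref{eq:gau} proves the bound for one step. The total loss is at most $C\ell_0+Cn\ell_0^{-c}$, which is at most $Cn^{1-c}$ after decreasing $c$. \qed

\section{Proof of the Corollaries}

\subsection{Proof of Corollary \ref{cor:noise}}

Let $h=\hat w-w_*$, and suppose $h\ne0$. As in the proof of Theorem \ref{thm:main}, the constraint gives $h/\|h\|_\Sigma\in T_m$. Optimality of $\hat w$ gives $\|Xh\|_2^2\le2\ip z{Xh}$. Combine \eqref{eq:re} with Proposition \ref{prop:width} and the second inequality in (R1), applied conditionally on $z$ with $u=\sqrt m$. We obtain
\[
\frac n4\|h\|_\Sigma^2\le C\|z\|_2\sqrt m\,\|h\|_\Sigma,
\]
which is the claim.

\subsection{Proof of Corollary \ref{cor:power}}

Part 2 is Theorem \ref{thm:main} with $K_0=1$, after dividing $\Sigma$ by $d$. For part 1, scale $\Sigma$ so that its smallest eigenvalue is $1$. Its $j$-th eigenvalue is then at most $C(d/j)^\alpha$, and so $\tr(\Sigma-\chi I)_+\le Cd\chi^{-(1-\alpha)/\alpha}$ for $\chi\ge1$. For $\chi=\Lambda^\gamma$ with any fixed $\gamma>0$, this is $o(d)$. Apply part 1 of Theorem \ref{thm:trade} with a small enough $\gamma$.

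\subsection{Proof of Corollary \ref{cor:poly}}

Take Gaussian rows with $\alpha=3/2$, $q=9$ and $K_0=1$, and let $m=n/C$. For large $n$, there is a realization of $X$ that has rank $n$ and satisfies the conclusion of part 1 of Theorem \ref{thm:main}. Let $P$ be the convex hull of the signed columns $\pm X_1,\dots,\pm X_d$.

Suppose that \eqref{eq:bp} succeeds for a support $S$ and signs $s$. By \cite[Theorem 4.30]{FR}, the columns indexed by $S$ are linearly independent, and some $u\in\R^n$ satisfies $\ip u{X_j}=s_j$ for $j\in S$ and $|\ip u{X_i}|<1$ for $i\notin S$. Thus the points $s_jX_j$, $j\in S$, span a face of $P$ that is a simplex and contains no other signed column.

Singletons have $\keff=1$, so $P$ has exactly $2d$ vertices. Let $k_0=\lfloor cn\rfloor$ with $c$ small. By part 2 of Theorem \ref{thm:main}, all but a fraction $Cn^{-1/2}$ of the $k_0$-element sets have $\keff\le m$. Removing points from a set cannot increase $\keff$, and a uniformly random $k$-subset of a uniformly random $k_0$-set is uniform. The same bound therefore holds for every $k\le k_0$. Each such set gives $2^k$ faces, and all of these faces are distinct.

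\end{document}
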